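# A Tight Lower Bound for Adaptive Step Lengths in the Full-Step Projected Gradient Method with Three Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** For one smooth strongly convex objective with condition number $\kappa$, the projected gradient method can be accelerated through its step lengths alone. We prove that this fails for three objectives, in the following sense. The method takes full steps, and no monotonicity is imposed. A deterministic rule chooses each step length $\beta_k\geqslant\beta_{\min}>0$, knowing the objectives and the projection arcs at the current and previous iterates. For large $\kappa$ and small $\varepsilon$, every such rule needs $\Omega(\kappa\log(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon$ on some compact convex set of high dimension. A constant step length attains this order. With five objectives, a single problem on a polytope gives the same bound for all sequences of step lengths from a prescribed finite set, however they are chosen. For damped steps accepted by the max-type nonmonotone line search with memory $M$, a two-objective example gives the same order when $\kappa\geqslant32(M+1)$.

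**Keywords** Multiobjective optimization · Projected gradient methods · Spectral step length · Complexity lower bounds

**Mathematics Subject Classification** 90C29 · 90C60 · 65K05

## 1 Introduction

This work concerns the multiobjective optimization problem (MOP)

$$\text{Minimize } F(x)\ \text{ s.t. } x\in C, \tag{1}$$

where $F=(F_1,\dots,F_r)$ and $C\subset\mathbb R^n$ is nonempty, closed and convex. Each $F_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

A feasible point is weakly Pareto optimal when no feasible point improves all the objectives strictly. Equivalently, it is a zero of the merit function

$$u(x)=\sup_{y\in C}\ \min_{i}\ \{F_i(x)-F_i(y)\},$$

which for $r=1$ is the usual optimality gap; see [7].

The projected gradient method (PGM) of [1,2] obtains its direction $v_\beta(x)$ from a subproblem with a fixed step length $\beta$. Fazzio and Schuverdt [3] replaced $\beta$ by a sequence $\{\beta_k\}$. Carrizo, Fazzio and Schuverdt [4] proposed a spectral formula for $\beta_k$ and combined it with the nonmonotone line search of [5]. Their aim was to reproduce the gain in speed observed for scalar problems [6]. They proved stationarity of accumulation points and reported favorable experiments. This leaves open whether a variable step length can improve on the $O(\kappa\log(1/\varepsilon))$ iterations that suffice with $\beta_k=1/L$ [7].

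For $r=1$ it can. The silver step lengths of Altschuler and Parrilo [8] need only $O(\kappa^{0.787}\log(1/\varepsilon))$ iterations, and Bok and Altschuler [9] extended this to the projected gradient method on any closed convex set. The lower bounds known to us leave the multiobjective question open, for two reasons:

- the scalar bounds of [10–13], which culminate in the optimality of the silver rate, concern step lengths fixed in advance, so they exclude spectral rules and line searches;
- the multiobjective bounds of Sampaio [14] are inherited from scalar problems, and for adaptive methods they give the order $\sqrt\kappa\log(1/\varepsilon)$.

We study the full-step iteration $x^{k+1}=x^k+v_{\beta_k}(x^k)$, which for $r=1$ is the method accelerated in [9]. For $\kappa\geqslant\kappa_0$ and any horizon $N$, we construct problems of dimension $O(\kappa^{1/3}N^2)$ on which

$$u(x^k)\geqslant10^{-4}e^{-ck/\kappa}\,u(x^0)>0,\qquad k=0,\dots,N. \tag{2}$$

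The absolute constants $c$ and $\kappa_0$ are very large, and we do not optimize them. The bound holds in two settings:

- with **three objectives**, for every deterministic rule that chooses $\beta_k\geqslant\beta_{\min}>0$ from $F$ and the projection arcs seen so far, on a set $C$ that depends on the rule (Theorem 1);
- with **five objectives**, on one problem, simultaneously for all sequences $\{\beta_k\}$ with values in a prescribed finite set (Theorem 2).

In both settings the constant step length is therefore optimal up to a constant factor. The objectives differ only by linear functions, so the slowness does not come from the imbalance of curvatures studied in [15].

The proof has two parts. First we build a scalar function on which a gradient iteration is slow for all step lengths, provided that certain coordinates are never allowed to decrease. Its pieces are Huber-type couplings with thresholds, as in the chains of [11] (see also [10,12]), but our function does not depend on the step lengths. Then we show that two additional objectives and a convex set can enforce arbitrarily many such one-sided restrictions. The two objectives alternate: one is active and prevents a return to the past, while the other is inactive and records the new position. We also use the classical resisting oracle [16] and the convex hull construction familiar from convex interpolation [17].

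Section 2 describes the method and Sect. 3 analyzes the auxiliary scalar iteration. Sections 4 and 5 prove Theorems 1 and 2. Section 6 treats the damped steps of [4], and Sect. 7 concludes.

**Notation** The norm is Euclidean, inequalities between vectors are componentwise, $t_+=\max\{t,0\}$, and $\mathbf 1=(1,\dots,1)$.

## 2 The Projected Gradient Method with Variable Step Length for MOP

For $x\in C$ and $\beta>0$, let $\varphi_x(v)=\max_i\nabla F_i(x)^\top v$. We denote by $v_\beta(x)$ the unique solution, and by $\theta_\beta(x)$ the optimal value, of

$$\min_{v\in C-\{x\}}\ \beta\varphi_x(v)+\tfrac12\|v\|^2 .$$

Fix $\beta_{\min}>0$. The *projection arc* at $x$ is the map $\beta\mapsto x+v_\beta(x)$ on $[\beta_{\min},\infty)$.

**Algorithm 1** (Full-step PGM) Take $x^0\in C$ and set $k=0$.

*Step 1* Choose $\beta_k\geqslant\beta_{\min}$.

*Step 2* Set $x^{k+1}=x^k+v_{\beta_k}(x^k)$, increase $k$ by one and go to Step 1.

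A *step length rule* is any deterministic map that returns $\beta_k$ from the function $F$, the points $x^0,\dots,x^k$ and the entire projection arcs at these points. Schedules fixed in advance are rules. So are exact, Armijo and nonmonotone searches along the arc, whose trial points are not counted as iterations. Another example is the safeguarded version of the spectral quotient of [4],

$$\frac{\|s_k\|^2}{\varphi_{x^k}(s_k)-\varphi_{x^{k-1}}(s_k)},\qquad s_k=x^k-x^{k-1}.$$

The next two propositions are known; see [7] and [4]. We include their short proofs.

**Proposition 1** *For $x\in C$ we have $L|\theta_{1/L}(x)|\geqslant u(x)/\kappa$ and $u(x+v_{1/L}(x))\leqslant(1-1/\kappa)u(x)$.*

*Proof* Given $y\in C$, test the subproblem with $v=(y-x)/\kappa$. Strong convexity gives

$$L\theta_{1/L}(x)\leqslant\frac1\kappa\Big(\varphi_x(y-x)+\frac\mu2\|y-x\|^2\Big)\leqslant\frac1\kappa\max_i\{F_i(y)-F_i(x)\}.$$

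Hence $L\theta_{1/L}(x)\leqslant-u(x)/\kappa$. The second claim follows because $F_i(x+v_{1/L}(x))\leqslant F_i(x)+L\theta_{1/L}(x)$ for every $i$. ∎

**Proposition 2** *Let $C$ be the convex hull of a set $G$, and let $x,Y\in C$. Let $w\geqslant0$ have sum one and be supported on indices attaining the maximum in $\varphi_x(Y-x)$. If*

$$\Delta(U):=\Big(\sum_iw_i\nabla F_i(x)+\frac{Y-x}{\beta}\Big)^{\!\top}(U-Y)\geqslant0\quad\text{for all }U\in G, \tag{3}$$

*then $Y=x+v_\beta(x)$.*

*Proof* Since $\Delta$ is affine, it is nonnegative on $C$. Thus $Y$ minimizes $\sum_iw_i\nabla F_i(x)^\top(U-x)+\|U-x\|^2/(2\beta)$ over $U\in C$. This function is at most $\varphi_x(U-x)+\|U-x\|^2/(2\beta)$, with equality at $Y$. ∎

Multiplying $F$ by a positive number and dividing the step lengths by it leaves the iterates unchanged. In Sects. 3–5 we therefore take $L=8$ and $\mu=8/\kappa$, and we fix $N\geqslant1$.

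## 3 Analysis of an Auxiliary Iteration

Let $f$ be a smooth scalar function and let $\mathcal D=\mathbb R_+^{n_1}\times\mathbb R^{n_2}$. Let $d(z)$ be the projection of $-\nabla f(z)$ onto $\mathcal D$. We consider

$$z^0=0,\qquad z^{k+1}=z^k+h_kd(z^k),\qquad h_k>0. \tag{4}$$

The first $n_1$ coordinates never decrease. The vector $\nu(z)=\nabla f(z)+d(z)$ satisfies

$$\nu(z)^\top d(z)=0,\qquad \nu(z)^\top\zeta\geqslant0\quad\text{for all }\zeta\in\mathcal D. \tag{5}$$

Our function is a sum of blocks in separate variables. Within a block, a long step carries some variable far beyond a threshold. That variable cannot return, and it then pushes new variables with a larger force.

For $\gamma>0$ and a vector $t$ of any dimension, define

$$\psi_\gamma(t)=\max\Big\{y^\top t-\tfrac12\|y\|^2:\ y\geqslant0,\ \textstyle\sum_iy_i\leqslant\gamma\Big\}.$$

This function is convex. Its gradient $y$ is the projection of $t$ onto the constraint set. Hence the gradient is $1$-Lipschitz, and

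$$y\geqslant0,\qquad y_i=0\ \text{ if }t_i\leqslant0,\qquad \sum_iy_i=\min\Big\{\gamma,\sum_i(t_i)_+\Big\}. \tag{6}$$

A block has two parameters, an integer $m\geqslant1$ and a number $e_*>0$. Put

$$S=1000m^3,\qquad H=12000m^2,\qquad \vartheta=216m/H,$$

so that $mH=12S$ and $\vartheta\leqslant1$. We assume that $26\mu S\leqslant1$.

The *nodes* of the block are the pairs $a=(g,q)\in\{0,\dots,N\}^2$, where $g$ is the row and $q$ the column. Node $a$ has amplitude $e_a=36^g6^{-q}e_*$ and variables $z_{a,1},\dots,z_{a,2m}$, all among the first $n_1$ coordinates. Its right neighbor is $a'=(g,q+1)$ and its upper neighbor is $a''=(g+1,q)$. The function of the block is

$$\begin{aligned}\Phi(z)={}&\mu\|z\|^2-3e_*\sum_{i=1}^{2m}z_{(0,0),i}+\frac1{2m}\sum_a\sum_{i,j=1}^{2m}\psi_{e_a}\big(z_{a,i}-9Se_a-z_{a',j}\big)\\&+\frac1{2m}\sum_a\sum_{j=1}^{2m}\psi_{He_a}\Big(\big(z_{a,i}-iHe_a-\vartheta z_{a'',j}\big)_{i=1}^m\Big),\end{aligned}$$

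where terms involving a missing neighbor are omitted.

The function $\Phi$ is $2\mu$-strongly convex. In a direction $\zeta$, the couplings of $a$ with $a'$ and with $a''$ have curvature at most $2\|\zeta_a\|^2+2\|\zeta_{a'}\|^2$ and $2\|\zeta_a\|^2+\|\zeta_{a''}\|^2$, respectively. So $\nabla\Phi$ is Lipschitz with constant $7+2\mu\leqslant8$. Also, $\|\nabla\Phi(0)\|^2=18me_*^2$.

For $z\geqslant0$, write

$$-\frac{\partial\Phi}{\partial z_{a,i}}=P_{a,i}-R_{a,i}-W_{a,i}-2\mu z_{a,i}. \tag{7}$$

Here $P_{a,i}$ comes from the linear term and the couplings with the left and lower neighbors. The terms $R_{a,i}$ and $W_{a,i}$ come from the couplings with $a'$ and $a''$, respectively. By (6), the left neighbor contributes at most $6e_a$ to $P_{a,i}$, and the lower one at most $\frac{\vartheta}{2m}\frac{He_a}{36}=3e_a$. Thus

$$0\leqslant P_{a,i}\leqslant9e_a,\qquad0\leqslant R_{a,i}\leqslant e_a,\qquad W_{a,i}\geqslant0. \tag{8}$$

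Moreover, $W_{a,i}=0$ if $i>m$ or $z_{a,i}\leqslant iHe_a$. The terms $P_{a,i}$ and $R_{a,i}$ depend on $i$ only through the value $z_{a,i}$.

It follows by induction along (4) that the variables $z^k_{a,i}$ with $i>m$ have a common value $\bar z_a^k$, and that for $i\leqslant m$,

$$\bar z_a^k\leqslant iHe_a\quad\Longrightarrow\quad z^j_{a,i}=\bar z_a^j\ \text{ for all }j\leqslant k+1. \tag{9}$$

We call a node $a$ *spent* if $z_{a,i}>12Se_a$ for all $i>m$. We call it *loaded* if one of the following holds:

- $a=(0,0)$;
- its left neighbor is spent;
- its lower neighbor $b$ has $z_{b,i}\geqslant(i+2)He_b$ for some $i\leqslant m$.

Both properties persist along (4). A node that is loaded and not spent is *live*.

**Lemma 1** *If $z\geqslant0$, $a$ is loaded, $j>m$ and $z_{a,j}\leqslant13Se_a$, then $-\partial\Phi/\partial z_{a,j}\geqslant e_a$.*

*Proof* We have $W_{a,j}=0$, $R_{a,j}\leqslant e_a$ and $2\mu z_{a,j}\leqslant e_a$. So it suffices to show $P_{a,j}\geqslant3e_a$. This is clear for $a=(0,0)$.

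If the left neighbor $b$ is spent, then $e_b=6e_a$, and for each $i>m$,
$$z_{b,i}-9Se_b-z_{a,j}\geqslant(3-\tfrac{13}6)Se_b\geqslant e_b .$$
By (6), these $m$ terms contribute $e_b/2=3e_a$.

In the remaining case the lower neighbor $b$ has $e_b=e_a/36$, and for some $i\leqslant m$,
$$z_{b,i}-iHe_b-\vartheta z_{a,j}\geqslant(2H-8424m^2)e_b\geqslant He_b .$$
By (6), the contribution is $\vartheta He_b/(2m)=3e_a$. ∎

**Lemma 2** *Let $T_k=\sum_{j<k}\min\{h_j/S,1\}$. If a node of column $q$ is spent at $z^k$, then $T_k\geqslant q+1$.*

*Proof* Let $k_q$ be the first iteration at which some variable of some node $a$ in column $q$ exceeds $9Se_a$. Put $k_{-1}=0$.

Column $q$ vanishes up to and including iteration $k_{q-1}$. This is clear for $q=0$. For $q\geqslant1$, suppose that it vanishes at an iteration $j<k_{q-1}$. Then all its terms $P_{a,i}$ are zero by (6), so it also vanishes at iteration $j+1$.

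By (7) and (8), step $j$ increases a variable of $a$ by at most $9e_ah_j$. Hence, if $k_q$ is finite, then $k_{q-1}<k_q$ and the steps between these two iterations have sum larger than $S$. This gives $T_{k_q}\geqslant T_{k_{q-1}}+1$, and the result follows. ∎

**Lemma 3** *Put $\phi(h)=1$ for $h\geqslant3H$ and $\phi(h)=-h/S$ otherwise. For each $k\leqslant N$ there is $\hat z^k\geqslant z^k$ such that*

$$\Phi(z^k)-\Phi(\hat z^k)\geqslant mSe_*^2\,36^{\sum_{j<k}\phi(h_j)} .$$

*The norm $\|\hat z^k-z^k\|$ is bounded independently of the steps.*

*Proof* Let $g_k$ be the number of indices $j<k$ with $h_j\geqslant3H$. We show by induction that at $z^k$ there is a live node $(g_k,q_k)$ with $q_k\leqslant T_k$. For $k=0$, take $(0,0)$.

Suppose that $a=(g_k,q_k)$ is live at $z^k$, with $k<N$. If $h_k\geqslant3H$, choose $i\in\{1,\dots,m\}$ with $(i-1)He_a\leqslant\bar z^k_a\leqslant iHe_a$. This is possible because $mH=12S$. Lemma 1 and (9) give
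$$z^{k+1}_{a,i}=\bar z_a^{k+1}\geqslant(i+2)He_a,$$
so $a''$ is loaded at $z^{k+1}$. Thus $(g_{k+1},q_k)$ is loaded at $z^{k+1}$, whatever the value of $h_k$.

Starting there, move right to the first node that is not spent. Such a node exists, because Lemma 2 and $T_{k+1}\leqslant N$ exclude spent nodes in column $N$. It is live. Its column either equals $q_k$ or, by Lemma 2, is at most $T_{k+1}$. This completes the induction.

To obtain $\hat z^k$, add $Se_a$ to the last $m$ variables of the live node $a$. Lemma 1 applies along the whole segment from $z^k$ to $\hat z^k$. Therefore $\Phi$ decreases by at least $mSe_a^2=mSe_*^2\,36^{2g_k-q_k}$. Finally, $2g_k-T_k\geqslant\sum_{j<k}\phi(h_j)$. ∎

We now combine blocks so that the loss caused by a long step at the larger scales is compensated at a smaller one.

**Proposition 3** *There are absolute constants $c,\kappa_0>0$ with the following property. For $\kappa\geqslant\kappa_0$ there are a cone $\mathcal D$ and a $2\mu$-strongly convex function $f$ of $O(\kappa^{1/3}N^2)$ variables, with $8$-Lipschitz gradient and $\|\nabla f(0)\|^2\leqslant3$, such that every sequence (4) satisfies the following for $k\leqslant N$.*

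1. *There is $\hat z^k\in z^k+\mathcal D$, at a distance from $z^k$ bounded independently of the steps, with*
$$f(z^k)-f(\hat z^k)\geqslant\Gamma_k:=\frac{e^{-ck/\kappa}}{5000\mu}.$$
2. *The point $z^k$ determines the polynomial $\chi_k(\sigma)=\prod_{j<k}(1-h_j\sigma)$, and $d(z^k)\neq0$.*

*Proof* Let $S_l,H_l,\phi_l$ correspond to $m_l=2^l$. Set $\kappa_0=208S_9$, and let $J\geqslant9$ be the largest integer with $26\mu S_J\leqslant1$. Define
$$\pi_l=H_l\quad(9\leqslant l<J),\qquad\pi_J=S_J/24,\qquad\omega_l=\pi_l/S_l .$$
Then $\omega_l=12\cdot2^{-l}$ for $l<J$ and $\omega_J=1/24$. Consequently,

$$\sum_{l\geqslant9}\omega_l\leqslant\frac19,\qquad\sum_{l\geqslant10}\omega_l\leqslant\frac1{12}. \tag{10}$$

For each $l=9,\dots,J$, take one block with $m=m_l$ and $me_*^2=\omega_l$. Let $f$ be the sum of these blocks and of
$$\sum_{i=0}^N\Big(\frac{\sigma_i}2y_i^2-\frac{y_i}{\sqrt{N+1}}\Big),$$
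where $\sigma_0,\dots,\sigma_N\in[1,2]$ are distinct. The $y_i$ are the $n_2=N+1$ unrestricted coordinates. Since $m_J=O(\kappa^{1/3})$, the dimension is as claimed. Also, $\|\nabla f(0)\|^2=18\sum_l\omega_l+1\leqslant3$.

The $y_i$-component of $d(z^k)$ equals $\chi_k(\sigma_i)/\sqrt{N+1}$. As $\chi_k$ is a nonzero polynomial of degree at most $N$, statement 2 follows.

For statement 1, we claim that

$$\sum_l\pi_l\phi_l(h)\geqslant-H_9\quad\text{for every }h>0. \tag{11}$$

If $h<3H_9$, the sum is at least $-h/9$ by (10). Otherwise, let $l\leqslant J$ be the largest index with $h\geqslant3H_l$. If $l=J$, every term is positive. If $l<J$, then $h<3H_{l+1}=12H_l$, and the sum is at least $H_l-h\sum_{i>l}\omega_i\geqslant0$. This proves (11).

Let $\Pi=\sum_l\pi_l$. Maximality of $J$ gives $S_J>1/(208\mu)$, so $\Pi\geqslant1/(5000\mu)=\kappa/40000$. Define $\hat z^k$ blockwise by Lemma 3, leaving $y$ unchanged. Jensen's inequality and (11) give

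$$f(z^k)-f(\hat z^k)\geqslant\sum_l\pi_l\,36^{\sum_{j<k}\phi_l(h_j)}\geqslant\Pi\cdot36^{-kH_9/\Pi}.$$

This is at least $\Gamma_k$ for $c=40000H_9\log36$. ∎

## 4 The Sequence $\beta_k$ with Three Objectives

We now reproduce (4) by Algorithm 1. Let $f$ be given by Proposition 3. For $\delta>0$ and $x=(z,\xi)$ with $\xi\in\mathbb R^r$, define

$$F_i(z,\xi)=f(z)-\frac\mu2\|z\|^2+\frac\mu2\|\xi\|^2+\frac{\xi_i}\delta,\qquad i=1,\dots,r. \tag{12}$$

These functions are $\mu$-strongly convex, have $8$-Lipschitz gradients, and differ by linear functions. To a point $z$ and a *label* $\ell\in\mathbb R^r$ we associate

$$X(z,\ell)=\Big(z,\ \delta\big(\tfrac\mu2\|z\|^2\mathbf 1+\ell\big)\Big).$$

We also put
$$h(\beta)=(\mu+1/\beta)^{-1},\qquad h_-=h(\beta_{\min}),\qquad I=[h_-,1/\mu].$$
Thus $h(\beta)\in I$ for all $\beta\geqslant\beta_{\min}$.

Below, all points $z$ and all labels range over bounded sets that are fixed before $\delta$ is chosen. The constants in $O(\cdot)$ may depend on these sets and on $\kappa,N,\beta_{\min}$. They do not depend on $\delta$ or $\beta$.

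**Lemma 4** *Let $x=X(z,\ell)$ and $Y=X(z+hd(z),\ell')$, where $h\in I$, $\ell'\leqslant\ell$ and $\ell_1'=\ell_1$. The maximum in $\varphi_x(Y-x)$ is attained exactly at the indices with $\ell_i'=\ell_i$. If $w\geqslant0$ has sum one and is supported on these indices, then for $U=X(\zeta,\ell'')$ the quantity (3) satisfies*

$$\Delta(U)=\nu(z)^\top(\zeta-z)+w^\top(\ell''-\ell)+\frac\mu2\|\zeta-z-hd(z)\|^2+O\big(\delta^2+|h-h(\beta)|\big). \tag{13}$$

*Proof* The number $\nabla F_i(x)^\top(Y-x)$ is $\ell_i'-\ell_i$ plus a term independent of $i$. This proves the first claim.

Write $z'=z+hd(z)$. All $\xi$-components are $O(\delta)$, so
$$\Delta(U)=\Big(\nabla f(z)-\mu z+\frac h\beta d(z)\Big)^{\!\top}(\zeta-z')+\frac\mu2\big(\|\zeta\|^2-\|z'\|^2\big)+w^\top(\ell''-\ell')+O(\delta^2).$$
The first two terms add up to
$$\Big(\nabla f(z)+\frac h{h(\beta)}d(z)\Big)^{\!\top}(\zeta-z')+\frac\mu2\|\zeta-z'\|^2 .$$
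Now use $\nu(z)^\top d(z)=0$ and $w^\top\ell'=w^\top\ell$. ∎

**Lemma 5** *Let $0<\eta\leqslant\Gamma_N/8$ and $k\leqslant N$. Let $C$ be the convex hull of points $X(\zeta,\ell)$ with $\ell_1\geqslant0$. Suppose that $C$ contains $x^0=X(0,\ell^0)$ with $\ell^0_1=0$, the point $x^k=X(z^k,\ell^k)$, and its* witness *$X(\hat z^k,\ell^k+2\eta\mathbf 1)$. Then, for small $\delta$,*

$$u(x^0)\leqslant1/\mu,\qquad u(x^k)\geqslant\Gamma_k/2=10^{-4}e^{-ck/\kappa}/\mu .$$

*Proof* We have $F_i(X(\zeta,\ell))=f(\zeta)+\ell_i+O(\delta^2)$. Comparing $x^k$ with its witness gives $u(x^k)\geqslant\Gamma_k-2\eta-O(\delta^2)\geqslant\Gamma_k/2$.

The convex inequality $\xi_1/\delta\geqslant\frac\mu2\|z\|^2$ holds on $C$, so $F_1(z,\xi)\geqslant f(z)$ there. Hence
$$u(x^0)\leqslant f(0)-\min f+O(\delta^2)\leqslant\frac3{4\mu}+O(\delta^2).\qquad∎$$

Take $r=3$. To every $\mathbf h=(h_0,\dots,h_{N-1})\in I^N$ we attach a feasible set $C(\mathbf h)$. Let $z^k$ be given by (4), and put $z^k(h)=z^k+hd(z^k)$ for $k<N$ and $h\in I$.

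We first fix some constants, uniformly in $\mathbf h$. The polynomial determined by $z^k(h)$ has degree exactly $k+1$. So $z^k(h)$ differs from $0$ and from every $z^j(h')$ with $j\neq k$. By continuity and compactness, there is $\eta\in(0,\Gamma_N/8]$ such that

$$\frac\mu2\|\zeta-z^k(h)\|^2\geqslant2\eta\quad\text{if }\zeta=0\text{ or }\zeta=z^j(h')\text{ with }j\neq k. \tag{14}$$

Similarly, $\|d(z^k)\|$ is bounded away from zero. Let $B>0$ bound all the numbers $|\nu(z^k)^\top d(z^j)|$ and $|\nu(z^k)^\top(\zeta-z^k)|$, where $\zeta$ is $0$, some $z^j(h')$ or some $\hat z^j$. Set

$$K=\frac{B\max\{1,1/h_-\}}{\eta\mu},\qquad\Lambda(\tau)=\eta e^{K(N-\tau)} .$$

Next we define the labels. Let $i(k)=2$ for even $k$ and $i(k)=3$ for odd $k$. Start with $\ell^0=(0,\Lambda(0),\Lambda(0))$. Obtain $\ell^k(h)$ from $\ell^k$ by replacing its component $i(k+1)$ with $\Lambda(k+\mu h)$, and set $\ell^{k+1}=\ell^k(h_k)$. Since $0<\mu h\leqslant1$, we have $\ell^k(h)\leqslant\ell^k$, with equality in components $1$ and $i(k)$.

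Finally, put
$$x^k=X(z^k,\ell^k),\qquad X_k(h)=X(z^k(h),\ell^k(h)),$$
so that $x^{k+1}=X_k(h_k)$. Let $C(\mathbf h)$ be the convex hull of $x^0$, the curves $X_k(I)$ for $k<N$, and the witnesses of $x^0,\dots,x^N$. This set is compact.

**Lemma 6** *For all sufficiently small $\delta$, the following holds for every $\mathbf h\in I^N$, $k<N$ and $\beta\geqslant\beta_{\min}$. On the feasible set $C(\mathbf h)$,*
$$x^k+v_\beta(x^k)=X_k(h^*),$$
*where $h^*\in I$ depends only on $\beta$ and $h_0,\dots,h_{k-1}$.*

*Proof* Let $Q(U)=\nabla F_1(x^k)^\top(U-x^k)+\|U-x^k\|^2/(2\beta)$. Let $h^*$ be the smallest minimizer of $Q(X_k(h))$ over $I$. It has the stated dependence. Since $\nabla f(z^k)^\top d(z^k)=-\|d(z^k)\|^2$,
$$Q(X_k(h))=\|d(z^k)\|^2\Big(-h+\frac{h^2}{2h(\beta)}\Big)+O(\delta^2).$$
Hence $h^*=h(\beta)+O(\delta)$.

Let $Y=X_k(h^*)$. We have $\ell^k_{i(k)}=\Lambda(\tau_k)$, where $\tau_0=0$ and $\tau_k=k-1+\mu h_{k-1}$ for $k\geqslant1$. Choose
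$$w_{i(k)}=\eta/\Lambda(\tau_k)\in(0,1],\qquad w_1=1-w_{i(k)},\qquad w_{i(k+1)}=0 .$$
By Lemma 4, these weights are admissible in Proposition 2. It remains to verify (3) at the generators of $C(\mathbf h)$.

*Points of the curve $X_k$.* Components $1$ and $i(k)$ of the label are constant on this curve. Therefore $\Delta(X_k(h))=\nabla Q(Y)^\top(X_k(h)-Y)$. This function of $h$ has second derivative $\mu\|d(z^k)\|^2+O(\delta^2)>0$. At $h^*$ it vanishes and has the same derivative as $Q(X_k(h))$. So it satisfies the first-order condition for a minimum over $I$ at $h^*$, and it is nonnegative on $I$.

*The other generators.* Let $U=X(\zeta,\ell'')$ be one of them. If $U$ is a witness, set aside for now the shift $2\eta\mathbf 1$ in its label. Then $\ell''_1=0$ and $\ell''_{i(k)}=\Lambda(\tau)$ for some $\tau$. The first two terms of (13) add up to
$$E=\nu(z^k)^\top(\zeta-z^k)+\eta\big(e^{K(\tau_k-\tau)}-1\big).$$
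We claim that $E\geqslant-\eta$. There are three cases.

(a) If $\zeta-z^k\in\mathcal D$, the claim follows from (5). This covers the curves $X_j$ with $j>k$, the witnesses of $x^j$ with $j\geqslant k$, and the points $X_{k-1}(h)$ with $h\geqslant h_{k-1}$. It also covers $x^0$ when $k=0$.

(b) If $U=X_{k-1}(h)$ with $h<h_{k-1}$, then $\tau_k-\tau=\mu(h_{k-1}-h)$. Hence $E\geqslant(\eta K\mu-B)(h_{k-1}-h)\geqslant0$.

(c) Otherwise $k\geqslant1$, and $U$ is $x^0$, a point of $X_j$ with $j\leqslant k-2$, or the witness of $x^j$ with $j\leqslant k-1$. Then $\tau\leqslant k-1$, and $E\geqslant\eta K\mu h_--B\geqslant0$.

For a witness, the shift adds $2\eta$ to (13). For any other generator, the third term of (13) is at least $2\eta$ by (14). Thus $\Delta(U)\geqslant\eta-O(\delta)>0$. All estimates are uniform in $\mathbf h$, $k$ and $\beta$. ∎

We can now prove the main result.

**Theorem 1** *Let $\kappa\geqslant\kappa_0$, $N\geqslant1$ and $\beta_{\min}>0$. In dimension $O(\kappa^{1/3}N^2)$ there are a point $x^0$ and three $\mu$-strongly convex objectives with $L$-Lipschitz gradients, differing by linear functions, with the following property. For every step length rule there is a compact convex set $C\ni x^0$ on which Algorithm 1 satisfies (2).*

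*Proof* Fix $\delta$ so that Lemmas 5 and 6 apply to all $\mathbf h\in I^N$. This fixes $F$ and $x^0$.

We choose $\mathbf h$ recursively. Suppose that $h_0,\dots,h_{k-1}$ have been chosen. They determine $x^k$ and the map $\beta\mapsto X_k(h^*)$ of Lemma 6. Give this map to the rule as the projection arc at $x^k$. When the rule returns $\beta_k$, let $h_k$ be the corresponding value of $h^*$.

After $N$ steps, put $C=C(\mathbf h)$. By Lemma 6, the maps given to the rule are the true projection arcs for $C$. Since the rule is deterministic, Algorithm 1 on $C$ generates exactly $x^0,\dots,x^N$. Lemma 5 gives (2). ∎

Taking $N$ large enough, we see that reaching $u(x^k)\leqslant\varepsilon u(x^0)$ can require $k\geqslant c^{-1}\kappa\log(10^{-4}/\varepsilon)$. Together with Proposition 1, this shows that the best worst-case complexity over all step length rules is $\Theta(\kappa\log(1/\varepsilon))$ when $\kappa\geqslant\kappa_0$, $\beta_{\min}\leqslant1/L$ and $\varepsilon\leqslant10^{-8}$. Repeating an objective extends the result to every $r\geqslant3$.

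The same problems give lower bounds for the stationarity measure and for the convex rate.

**Corollary 1** *The problems in Theorem 1 can be chosen so that the following also hold for $k\leqslant N$.*

1. $|\theta_{1/L}(x^k)|\geqslant\frac12\,10^{-4}e^{-ck/\kappa}\,|\theta_{1/L}(x^0)|$.
2. *If $\kappa=N\geqslant\kappa_0$ and $R=\max\{\|x-x^0\|:x\in C,\ F(x)\leqslant F(x^0)\}$, then $u(x^k)\geqslant\frac14\,10^{-4}e^{-c}\,LR^2/N$.*

*Proof* For $x=(z,\xi)\in C$ we have $\xi_1\geqslant0$, and so
$$\varphi_{x^0}(x-x^0)\geqslant\nabla F_1(x^0)^\top(x-x^0)\geqslant\nabla f(0)^\top z-O(\delta^2).$$
Thus $L|\theta_{1/L}(x^0)|\leqslant3/(2L)+O(\delta^2)\leqslant2/L$. Proposition 1 and Lemma 5 give $L|\theta_{1/L}(x^k)|\geqslant10^{-4}e^{-ck/\kappa}/L$, which proves 1.

If moreover $F_1(x)\leqslant F_1(x^0)$, then $f(z)\leqslant f(0)+O(\delta^2)$. Strong convexity gives $\mu\|z\|^2-\sqrt3\|z\|\leqslant O(\delta^2)$. Hence $R\leqslant2/\mu$ for small $\delta$, that is, $1/\mu\geqslant LR^2/(4\kappa)$. Statement 2 follows from Lemma 5. ∎

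Statement 2 matches the rate $O(LR^2/N)$ of a constant step length for convex objectives [7].

## 5 The Sequence $\beta_k$ with Five Objectives

The rules of Theorem 1 learn about $C$ only through projection arcs. We now remove this restriction, at the price of two more objectives and a finite set of step lengths. All possible runs then form a finite tree, and the labels must identify a vertex of it. We write $t\succeq s$ when $t$ is $s$ or a descendant of $s$.

It is classical that a rooted tree has order dimension at most two in the sense of [18]. We need a quantitative version in which each subtree is also separated by a linear function.

**Lemma 7** *Let a finite rooted tree and numbers $\eta,B>0$ be given. To each vertex $s$ one can assign $p_s\in\mathbb R^2$ and $\lambda_s\in\mathbb R^2_+$, with $\lambda_{s,1}+\lambda_{s,2}\leqslant1$, so that*

1. *$p_t\leqslant p_s$ whenever $t\succeq s$;*
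2. *$\lambda_s^\top(p_t-p_s)\geqslant-\eta$ for all $t$;*
3. *$\lambda_s^\top(p_t-p_s)\geqslant B$ whenever $t\not\succeq s$.*

*Proof* Let $|s|$ be the depth of $s$, let $D$ be the largest depth, and let $q\geqslant1$ bound the number of children of a vertex. Put $b_0=1/(2q)$ and $\rho_j=8qb_j$, and define $b_{j+1}$ by
$$(1+B/\eta)\rho_{j+1}=b_j^2/4 .$$
Then $b_{j+1}\leqslant b_j/(4q)$.

Give the root the position $0$. If $s$ has position $a_s$, give its $i$th child the position $a_s+ib_{|s|}$. All positions lie in $[0,1]$. The descendants of a vertex $t$ of depth $j+1$ lie in $[a_t,a_t+b_j/2]$. Set
$$\tilde p_s=\big((1+a_s)^2,(1-a_s)^2\big)+\rho_{|s|}\mathbf 1,\qquad\tilde\lambda_s=\tfrac12(1-a_s,\,1+a_s).$$
From a vertex of depth $j$ to a child, each component of $\tilde p$ increases by at most $4qb_j-\rho_j+\rho_{j+1}\leqslant0$. A direct calculation gives
$$\tilde\lambda_s^\top(\tilde p_t-\tilde p_s)=(a_t-a_s)^2+\rho_{|t|}-\rho_{|s|}\geqslant-\rho_{|s|}.$$

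Let $t\not\succeq s$, so that $j=|s|\geqslant1$. If $t$ is an ancestor of $s$, then $\rho_{|t|}\geqslant b_{j-1}^2/4$. Otherwise the paths to $s$ and $t$ split at a depth at most $j-1$, and $|a_t-a_s|\geqslant b_{j-1}/2$. In both cases,
$$\tilde\lambda_s^\top(\tilde p_t-\tilde p_s)\geqslant b_{j-1}^2/4-\rho_j=(B/\eta)\rho_j .$$
The vectors $p_s=(\eta/\rho_D)\tilde p_s$ and $\lambda_s=(\rho_D/\rho_{|s|})\tilde\lambda_s$ have the required properties. ∎

**Theorem 2** *Let $\kappa\geqslant\kappa_0$, $N\geqslant1$, and let $\mathcal B\subset(0,\infty)$ be finite and nonempty. In dimension $O(\kappa^{1/3}N^2)$ there are a polytope $C$, a point $x^0\in C$, and five $\mu$-strongly convex objectives with $L$-Lipschitz gradients, differing by linear functions, such that Algorithm 1 satisfies (2) for every $(\beta_0,\dots,\beta_{N-1})\in\mathcal B^N$.*

*Proof* Use (12) with $r=5$ and $\beta_{\min}=\min\mathcal B$. Consider the tree of words over $\mathcal B$ of length at most $N$, with root $o$. For a word $s$, let $z_s$ be the result of (4) with the steps $h(\beta)$ given by the letters $\beta$ of $s$. Let $\hat z_s$ be the corresponding point of Proposition 3.

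Suppose that $t$ is a child of $s$, that $t'\succeq s$, and that $t'\neq t$. The polynomials of $t$ and $t'$ either have different degrees or differ in their last factor only. Hence $z_{t'}\neq z_t$. Choose $\eta\in(0,\Gamma_N/8]$ with $\frac\mu2\|z_{t'}-z_t\|^2\geqslant2\eta$ for all such triples. Then choose $B$ with
$$B\geqslant\eta+|\nu(z_s)^\top(\zeta-z_s)|\quad\text{for all vertices }s,t'\text{ and }\zeta\in\{z_{t'},\hat z_{t'}\},$$
and apply Lemma 7.

Call components $(2,3)$ of a label the even pair, and components $(4,5)$ the odd pair. Let $\ell_o=(0,p_o,p_o)$. For a child $t$ of $s$, obtain $\ell_t$ from $\ell_s$ by writing $p_t$ into the pair with the parity of $|t|$. Then $\ell_t\leqslant\ell_s$, with equality in component $1$ and in the pair with the parity of $|s|$. Let $C$ be the convex hull of the points $x_s=X(z_s,\ell_s)$ and their witnesses.

Let $t$ be the word $s$ followed by the letter $\beta$. We show that $x_t=x_s+v_\beta(x_s)$. Place the weights $\lambda_s$ on the pair with the parity of $|s|$, and the remaining weight on component $1$. Lemma 4 applies with $h=h(\beta)$. Let $U$ be $x_{t'}$ or its witness. The weighted pair of $\ell_{t'}$ equals $p_{t''}$, where $t''$ is $t'$ or its parent. There are two cases.

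(a) If $t'\not\succeq s$, then $t''\not\succeq s$. The second term of (13) is at least $B$, so $\Delta(U)\geqslant\eta-O(\delta^2)$.

(b) If $t'\succeq s$, the first term of (13) is nonnegative by (5). For a witness, the second term is at least $-\eta+2\eta$. For $U=x_{t'}$ with $t'\neq t$, the second term is at least $-\eta$ and the third is at least $2\eta$. Again $\Delta(U)\geqslant\eta-O(\delta^2)$.

Finally, $\Delta(x_t)=0$. For small $\delta$, Proposition 2 therefore applies to every edge of the tree. Each run of Algorithm 1 from $x^0=x_o$ follows a branch, and Lemma 5 gives (2). ∎

The constants in (2) do not depend on $\mathcal B$. One may take for $\mathcal B$ all positive numbers of a given floating-point format. Theorem 2 then covers every way of selecting step lengths in that format, including randomized choices, looking ahead, and exhaustive search with complete knowledge of $F$ and $C$. The subproblems are still assumed to be solved exactly.

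## 6 Damped Steps under the Nonmonotone Line Search

The algorithm of [4] sets $x^{k+1}=x^k+\alpha_kv_{\beta_k}(x^k)$, and its line search may return $\alpha_k<1$. Theorems 1 and 2 do not cover such steps. However, that line search enforces

$$F_i(x^{k+1})\leqslant\max_{0\leqslant j\leqslant\min\{k,M\}}F_i(x^{k-j}),\qquad i=1,\dots,r, \tag{15}$$

and this allows an elementary argument. It relies on unequal curvatures, whose effect on the monotone Armijo search was pointed out in [15].

**Proposition 4** *Let $\kappa\geqslant32(M+1)$, $C=\mathbb R^2$, $x^0=(\frac12,\frac1{16})$, and*
$$F_1(x)=\frac\mu2\|x-(1,0)\|^2,\qquad F_2(x)=\frac L2\|x\|^2 .$$
*For any $\alpha_k,\beta_k>0$ such that (15) holds at every iteration, the distance from $x^k$ to the Pareto set is at least $e^{-16k/\kappa}$ times its initial value.*

*Proof* The Pareto set is $[0,1]\times\{0\}$. By (15), $F(x^k)\leqslant F(x^0)$. Adding the two resulting inequalities for squared distances shows that $x^k$ lies in the disk with center $(\frac12,0)$ and radius $\frac1{16}$. There the distance to the Pareto set is $|x_2|$.

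We have $v_\beta(x)=-\beta g(x)$, where $g(x)$ is the convex combination of the two gradients with least norm. The combination with zero first component has norm at most $\mu|x_2|/x_1$. On the disk, therefore,
$$\|g(x)\|\leqslant4\mu|x_2|<\|\nabla F_1(x)\| .$$
So $F_2$ has positive weight in $g(x)$, and $\nabla F_2(x)^\top g(x)=\|g(x)\|^2$. Writing $t_i=\|x^{i+1}-x^i\|$, we obtain
$$F_2(x^{i+1})-F_2(x^i)=\frac L2t_i^2-t_i\|g(x^i)\| .$$

Let $k\geqslant1$. By (15), there is $j\geqslant0$ with $1\leqslant k-j\leqslant M+1$ and $F_2(x^k)\leqslant F_2(x^j)$. Put $T=\sum_{i=j}^{k-1}t_i$. Summing the last identity and using the Cauchy–Schwarz inequality gives
$$\frac{LT^2}{2(k-j)}\leqslant4\mu\big(|x_2^j|+T\big)T .$$
With $q=8(k-j)/\kappa\leqslant\frac14$, it follows that $T\leqslant\frac43q|x^j_2|$. Hence
$$|x_2^k|\geqslant(1-\tfrac43q)|x_2^j|\geqslant e^{-2q}|x_2^j| .$$
Induction on $k$ completes the proof. ∎

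## 7 Conclusions

We have determined the worst-case order of the full-step projected gradient method with three or more strongly convex objectives, over all deterministic rules based on the objectives and the projection arcs, with step lengths bounded away from zero. For large condition numbers, small tolerances and unrestricted dimension, it is $\kappa\log(1/\varepsilon)$, the order of a constant step length. With five objectives and a prescribed finite set of step lengths, even complete knowledge of the problem does not improve it.

These are worst-case statements, and they are compatible with the practical gains reported in [4]. They do not apply to methods that change the subproblem and add extrapolation, such as [19].

Two questions are not settled here. The first is whether Theorem 1 holds with two objectives. The second is whether it extends to freely chosen damping factors $\alpha_k<1$ when (15) is not imposed.
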